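# Quasi-Newton Methods Without Exact Arithmetic: Finite Termination and the Sharp Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact line searches, the BFGS method minimizes a strictly convex quadratic in $n$ variables in at most $n$ iterations. The classical proof requires exact arithmetic and a constant Hessian. This paper introduces a backward error theory that requires neither. It shows that a slightly perturbed run of BFGS, or of any convex Broyden class method, has essentially the error sequence of exact conjugate gradients on a larger problem whose additional eigenvalues all lie near 1. Consequently, in $p$-bit floating-point arithmetic, with $p$ at least logarithmic in the dimension, condition numbers and inverse tolerance, these methods solve a strictly convex quadratic in $n+O(n\log\kappa/p)$ iterations. Here $\kappa$ measures the quality of the initial matrix. A safeguarded SR1 method satisfies the same bound. Under worst-case perturbations of roundoff size, the BFGS delay is optimal for $\kappa\ge256n^4$, whereas methods that store a fixed number of vectors can need $2^{\Omega(\sqrt n)}$ iterations. For strongly convex objectives with Lipschitz Hessian, the theory also determines the worst-case R-order of the convex Broyden class with exact line searches. It is the root $\theta_n>1$ of $\theta^n=\theta^{n-1}+1$, with no linear independence assumption on the steps.

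## 1. Introduction

Quasi-Newton methods are central to nonlinear programming (NLP). They maintain an approximation of the Hessian, or of its inverse, through low-rank updates. Their basic theoretical justification is finite termination on quadratics, which rests on orthogonality relations among all previous steps. Floating-point implementations do not preserve these relations.

One response is to remove the roundoff errors. Escobedo (2022) developed exact rank-one updates of LU and Cholesky factorizations for NLP. That work was motivated in part by experiments of Stange et al. (2007), in which floating-point quasi-Newton codes departed from their theoretical behavior on quadratic problems. Exactness is costly, however. The bit complexity bound for one exact update is cubic in $n$. It also grows with the length of the update vectors, which in a quasi-Newton method come from earlier exact solves. This raises the question of how much exactness quasi-Newton theory actually needs.

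There is reason to expect a discouraging answer. In exact arithmetic, BFGS with exact line searches generates the iterates of the conjugate gradient method (CG), whose finite termination is notoriously fragile. Yet Ek and Forsgren (2018) observed that floating-point BFGS can follow exact CG on problems where floating-point CG does not.

This paper explains the difference. Rounded CG behaves like exact CG on a matrix with additional eigenvalues near *every* original eigenvalue (Greenbaum 1989). We prove that rounded BFGS behaves like exact CG on a matrix whose additional eigenvalues lie near the *single* point 1. The argument permits arbitrary small perturbations, so it applies equally to those caused by a varying Hessian. It leads to four contributions:

1. A backward error theorem for the convex Broyden class with exact line searches, together with comparisons with exact CG at every iteration (Theorems 1–3).
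2. Termination to a prescribed tolerance in $n+\lfloor60n\log\kappa/p\rfloor$ iterations at logarithmic precision $p$, with one more iteration for a safeguarded SR1 method (Theorems 4 and 5).
3. The exact worst-case R-order on strongly convex objectives with Lipschitz Hessian (Theorems 6 and 8).
4. For worst-case perturbations, a matching lower bound on the delay when $\kappa\ge256n^4$, and a separation from CG and limited-memory BFGS (Theorems 7 and 9).

Section 2 reviews earlier work and defines the perturbation model. Section 3 develops the backward error theory, and Section 4 applies it. Section 5 constructs the worst-case instances. Section 6 discusses limitations and future work.

## 2. Background

Throughout, $n\ge2$, norms are Euclidean or spectral, and $\log$ has base 2. Implied constants are absolute unless stated otherwise.

### 2.1. Quasi-Newton Updates

To minimize $f$, a quasi-Newton method takes a step $s_k=x_{k+1}-x_k$ along $-H_kg_k$, where $g_k=\nabla f(x_k)$. With $y_k=g_{k+1}-g_k$, and dropping indices, the *convex Broyden class* updates $H$ to

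$$H^+=\Big(I-\frac{sy^T}{y^Ts}\Big)H\Big(I-\frac{ys^T}{y^Ts}\Big)+\frac{ss^T}{y^Ts}-\phi\,\frac{vv^T}{y^THy},\qquad v=Hy-\frac{y^THy}{y^Ts}\,s, \tag{1}$$

where $\phi\in[0,1]$. BFGS corresponds to $\phi=0$ and DFP to $\phi=1$. With exact line searches and exact arithmetic, all members generate the same points (Dixon 1972). On a quadratic, these are the iterates of CG with preconditioner $H_0$ (Nazareth 1979).

Existing analyses of inexact quasi-Newton methods establish convergence to a neighborhood of the solution (Dennis and Walker 1984, Xie et al. 2020). Explicit superlinear rates for BFGS take effect, in the worst case, after order $n\log\kappa$ iterations (see Jin et al. 2024). To our knowledge, no floating-point form of finite termination has been proved.

For nonquadratic objectives and exact line searches, Burmeister (1973) proved $n$-step quadratic convergence, which gives R-order $2^{1/n}$. Ritter (1980) and Powell (1984) refined this analysis. Schuller (1974) obtained the larger order $\theta_n=1+(1+o(1))(\ln n)/n$ by assuming that consecutive steps are uniformly linearly independent. We know of no earlier proof without that assumption.

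The closest precedents for our method concern other algorithms. Björck and Paige (1992), following an observation of Sheffield, analyzed modified Gram–Schmidt as an orthogonal reduction of an enlarged matrix. Greenbaum (1989) and Paige (2010) proved enlarged-matrix stability theorems for the Lanczos process. The idea of enlarging the space comes from these works.

### 2.2. A Perturbation Model

Let $f(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric positive definite, and let $x^*$ be the minimizer. Put $M=A^{1/2}HA^{1/2}$ and $z=A^{-1/2}g$, so that $\|z\|=\|x-x^*\|_A$. Define

$$c=\|Mz\|,\quad q=Mz/c,\quad P=I-qq^T,\quad u=PMq,\quad \alpha=q^TMq,\quad \tau=q^Tz.$$

In these coordinates, an iteration with exact line search is

$$M^+=PMP+qq^T-\phi\,uu^T/\alpha,\qquad z^+=Pz. \tag{2}$$

**Definition 1.** A *run with errors* $\delta_0,\dots,\delta_{K-1}$ is a sequence $(M_k,z_k)$, $0\le k\le K$, of symmetric matrices and nonzero vectors such that

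$$\|M_{k+1}-M_k^+\|\le\delta_k,\qquad \|z_{k+1}-z_k^+\|\le\delta_k\|z_k\|.$$

The parameter $\phi_k\in[0,1]$ may vary with $k$. In a *BFGS run*, every $\phi_k$ is 0.

**Assumption 1.** The spectrum of $M_0$ lies in an interval $[a,\kappa a]$ that contains 1, where $\kappa\ge2$.

This assumption only defines $\kappa$, and it is in force throughout.

### 2.3. Exact Conjugate Gradients

Let $\mathcal P_k$ be the set of real polynomials $\psi$ of degree at most $k$ with $\psi(0)=1$. For positive definite $M$, the energy-norm error of exact CG after $k$ steps is

$$\operatorname{cg}_k(M,z)=\min_{\psi\in\mathcal P_k}\|\psi(M)z\|.$$

Write $\operatorname{cg}^*_k(M)=\max_{\|z\|=1}\operatorname{cg}_k(M,z)$. We use three classical facts (see Greenbaum 1979).

- $\operatorname{cg}^*_k(M)=\min_{\psi\in\mathcal P_k}\max_{\lambda\in\operatorname{spec}M}|\psi(\lambda)|\le2\exp\big(-2k/\sqrt{\operatorname{cond}M}\big)$.
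- In both minimizations, an optimal polynomial can be chosen with all roots in $[\lambda_{\min}(M),\lambda_{\max}(M)]$.
- For every compact $\Sigma\subset(0,\infty)$, there are a diagonal matrix $M$ with spectrum in $\Sigma$ and a unit vector $z$ such that $\operatorname{cg}_k(M,z)=\min_{\psi\in\mathcal P_k}\max_\Sigma|\psi|$.

## 3. Theoretical Insights

This section first reduces every run to a BFGS run. It then constructs the enlarged problem and derives two consequences.

**Lemma 1.** *In a run with $\sum_k\delta_k\le1/(2\kappa)$, every $M_k$ has spectrum in $[1/(2\kappa),2\kappa]$, and $\tau_k\ge\|z_k\|/(2\kappa)$. Moreover,*

$$c_{k+1}q_{k+1}=-\big((1-\phi_k)\tau_k+\phi_kc_k/\alpha_k\big)u_k+r_k,\qquad\|r_k\|\le3\kappa\delta_k\|z_k\|. \tag{3}$$

PROOF. The matrix $M^+$ fixes $q$. On $q^\perp$, it is a convex combination of a compression of $M$ and a Schur complement of $M$. Hence any interval in $(0,\infty)$ that contains 1 and the spectrum of $M$ also contains the spectrum of $M^+$. Each perturbation moves the eigenvalues by at most $\delta_k$, which proves the first claim.

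Since $\|Mz\|^2\le2\kappa\,z^TMz$, we have

$$\tau=\frac{z^TMz}{\|Mz\|}\ge\Big(\frac{z^TMz}{2\kappa}\Big)^{1/2}\ge\frac{\|z\|}{2\kappa}.$$

Finally, $PMz=0$ gives $PMPz=-\tau u$, and $u^TPz=c-\alpha\tau$. Thus the first term on the right of (3) is $M_k^+z_k^+$. The remainder is $r_k=M_{k+1}(z_{k+1}-z_k^+)+(M_{k+1}-M_k^+)z_k^+$, which has the stated norm bound. □

**Lemma 2.** *A run with $\sum_k\delta_k\le1/(12\kappa^3)$ has the same $M_0$ and the same vectors $z_k$ as a BFGS run with errors $121\kappa^5\delta_k$.*

PROOF. The coefficient in parentheses in (3) is at least $\|z_k\|/(4\kappa^2)$. Hence $u_k=-\beta q_{k+1}+\xi$, with $\beta>0$ and $\|\xi\|\le12\kappa^3\delta_k\le1$. Set $\bar M_0=M_0$ and

$$\bar M_{k+1}=M_{k+1}+(\phi_k\beta^2/\alpha_k)\,q_{k+1}q_{k+1}^T.$$

Then $\bar M_kz_k$ is a positive multiple of $q_k$, and $P_k\bar M_kP_k=P_kM_kP_k$. The distance from $\bar M_{k+1}$ to $P_k\bar M_kP_k+q_kq_k^T$ is at most

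$$\delta_k+\|\xi\|(2\|u_k\|+\|\xi\|)/\alpha_k\le121\kappa^5\delta_k.\qquad\square$$

**Assumption 2.** For the rest of this section, the run is a BFGS run and $\eta_0\le1/5$, where

$$\Delta_i=7\kappa^2\sum_{l=i}^{K-1}\delta_l,\qquad\eta_i=2\kappa\Delta_i.$$

**Theorem 1 (Backward stability).** *There are a symmetric positive definite matrix $N$ of order $n+K$, an isometry $J:\mathbb R^n\to\mathbb R^{n+K}$, and a vector $\tilde z$ such that*

$$\big\|N-\big(I+J(M_0-I)J^T\big)\big\|\le\Delta_0,\qquad\|\tilde z-Jz_0\|\le\frac{\eta_0}{1-\eta_0}\|z_0\|,$$

*and, for $0\le k\le K$,*

$$(1-\eta_0)^{k+1}\operatorname{cg}_k(N,\tilde z)\le\|z_k\|\le(1+\eta_0)^{k+1}\operatorname{cg}_k(N,\tilde z).$$

In a suitable orthonormal basis, $N$ is therefore a small perturbation of $\operatorname{diag}(M_0,I_K)$.

PROOF. Put $\beta_k=c_{k+1}/\tau_k>0$. By Lemma 1,

$$u_k=-\beta_kq_{k+1}+\xi_k,\qquad\|\xi_k\|\le6\kappa^2\delta_k. \tag{4}$$

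Start from $N_K=M_K$ and $J_K=I$. For $k=K-1,\dots,0$, define

$$N_k=\begin{bmatrix}\alpha_k&-\beta_kv_{k+1}^T\\-\beta_kv_{k+1}&N_{k+1}\end{bmatrix},\qquad J_k=\begin{bmatrix}q_k^T\\J_{k+1}P_k\end{bmatrix},$$

where $v_k=J_kq_k$. Each $J_k$ is an isometry, and $v_k$ is the first coordinate vector for $k<K$.

Let $\bar N_k=I+J_k(M_k-I)J_k^T$ and $F_k=M_{k+1}-M_k^+$. Since $P_k(M_k-I)P_k=M_k^+-I$, Equation (4) gives

$$N_k-\bar N_k=\begin{bmatrix}0&-(J_{k+1}\xi_k)^T\\-J_{k+1}\xi_k&N_{k+1}-\bar N_{k+1}+J_{k+1}F_kJ_{k+1}^T\end{bmatrix}.$$

Backward induction yields

$$\|N_k-\bar N_k\|\le\Delta_k. \tag{5}$$

As $\bar N_k\succeq I/(2\kappa)$, it follows that $(1-\eta_0)\bar N_k\preceq N_k\preceq(1+\eta_0)\bar N_k$.

Take $N=N_0$, $J=J_0$ and $\tilde z=c_0N^{-1}v_0$. Every $\beta_i$ is nonzero, so $N\tilde z,\dots,N^k\tilde z$ span the first $k$ coordinate directions. Hence $\operatorname{cg}_k(N,\tilde z)=\|\tilde z_k\|$, where $\tilde z_k$ is $\tilde z$ with its first $k$ entries removed. Applying the lower block row of $N_k$ shows inductively that

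$$\tilde z_k=\tilde c_kN_k^{-1}v_k,\qquad\tilde c_0=c_0,\qquad\tilde c_{k+1}=\tilde c_k\beta_k\,v_k^TN_k^{-1}v_k.$$

The run itself satisfies $z_k=c_kM_k^{-1}q_k$, and therefore

$$J_kz_k=c_k\bar N_k^{-1}v_k,\qquad c_{k+1}=c_k\beta_k\,v_k^T\bar N_k^{-1}v_k. \tag{6}$$

The ratio $v_k^T\bar N_k^{-1}v_k/v_k^TN_k^{-1}v_k$ lies in $[1-\eta_0,1+\eta_0]$. Also,

$$\|\bar N_k^{-1}v_k-N_k^{-1}v_k\|=\|\bar N_k^{-1}(N_k-\bar N_k)N_k^{-1}v_k\|\le\eta_0\|N_k^{-1}v_k\|.$$

Multiplying these comparisons proves the last claim. The final display with $k=0$ gives the bound on $\tilde z-Jz_0$. □

The perturbations thus accumulate additively in $N$. The next theorem also uses the fact that the trailing block $N_i$ is affected only by errors committed from iteration $i$ onward.

**Theorem 2 (Perturbed finite termination).** *If $K\ge n$, then*

$$\|z_K\|\le(2\kappa^2)^n\,\|z_0\|\prod_{i=0}^{K-n}\eta_i.$$

PROOF. Let $w_k\in\mathbb R^{n+K}$ be $v_k$ preceded by $k$ zeros. The vectors $w_0,\dots,w_K$ are orthonormal. Consider the $K\times K$ matrix

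$$Y=\big(w_l^T(N-I)w_j\big)_{1\le l\le K,\;0\le j\le K-1}.$$

It is triangular with diagonal $-\beta_0,\dots,-\beta_{K-1}$. Also, $\|Y\|\le\|M_0-I\|+\Delta_0\le\kappa$.

Fix $0\le i\le K-n$. The rows with $l>i$ vanish in the columns $j<i$, and their other entries come from $N_i-I$. Replace this block by $\bar N_i-I=J_i(M_i-I)J_i^T$ in those rows. By (5), this changes $Y$ by at most $\Delta_i$ in norm.

View $w_l$, for $l>i$, as a vector in the last $n+K-i$ coordinates. It is orthogonal to $v_i=J_iq_i$, so $J_i^Tw_l\in q_i^\perp$. The modified rows therefore have rank at most $n-1$, and the modified matrix has rank at most $i+n-1$. Hence the singular values of $Y$ satisfy $\sigma_{n+i}(Y)\le\Delta_i$, and

$$\prod_{k<K}\beta_k=|\det Y|\le\kappa^{n-1}\prod_{i=0}^{K-n}\Delta_i.$$

By (6), $c_K\le c_0(2\kappa)^K\prod_{k<K}\beta_k$. The bounds $\|z_K\|\le2\kappa c_K$ and $c_0\le\kappa\|z_0\|$ complete the proof. □

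CG often converges long before step $n$. The next theorem compares a perturbed run, at every stage, with exact CG on a nearby problem of the *original* dimension.

**Theorem 3.** *Let $\|z_0\|=1$ and $K\ge1$, and let $\rho>0$ satisfy $\rho^2\ge\Delta_0$ and $K\kappa\rho\le1/10$. There are a positive definite $M'\in\mathbb R^{n\times n}$ and $z'\in\mathbb R^n$, with $\|M'-M_0\|\le7\kappa\rho$ and $\|z'-z_0\|\le3\rho$, such that the following hold whenever the index on the left is at most $K$.*

1. *If $M_0\succeq I$, then $\|z_k\|\le2\operatorname{cg}_k(M',z')+O(K\rho)$.*
2. *If $M_0\preceq I$, then $\|z_{k+j}\|\le2\operatorname{cg}_k(M',z')+3(3\kappa)^k\rho^j$.*
3. *For every $M_0$, $\|z_{2k+1}\|\le3\max\{\kappa\operatorname{cg}^*_k(M'),\rho\}$.*

PROOF. The hypotheses give $\eta_0\le\rho/5$, $(1+\eta_0)^{K+1}\le2$ and $\|\tilde z\|\le1.02$. Call $[1-\rho,1+\rho]$ the *cluster*. Let $\mathcal Y$ be spanned by the eigenvectors of $N$ with eigenvalues outside the cluster.

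A unit vector in $\mathcal Y$ equals $(N-I)y$ for some $\|y\|\le1/\rho$. It therefore lies within $\Delta_0/\rho\le\rho$ of the range of $J$. Rotating $\mathcal Y$ onto its projection through the principal angles gives an orthogonal $U$ with $\|U-I\|\le2\rho$ and $U\mathcal Y\subseteq\operatorname{range}J$. Put $M'=J^TUNU^TJ$ and $z'=J^TU\tilde z$. Then $\|M'-M_0\|\le\Delta_0+4\rho\|N\|\le7\kappa\rho$ and $\|U\tilde z-Jz_0\|\le3\rho$.

The subspace $J^TU\mathcal Y$ is invariant under $M'$, and $M'$ acts on it as $N$ acts on $\mathcal Y$. On its orthogonal complement, the spectrum of $M'$ lies in the cluster. The components of $z'$ and $\tilde z$ in the two invariant subspaces correspond exactly. The norms of their remaining components differ by at most $3\rho$.

For the first two claims, let $\psi$ attain $\operatorname{cg}_k(M',z')$. If $M_0\succeq I$, its roots are at least $3/4$. On the cluster, we then have $|\psi|\le1$ and $|\psi-\psi(1)|\le2k\rho$. Hence $\|\psi(N)\tilde z\|\le\|\psi(M')z'\|+O(K\rho)$.

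If $M_0\preceq I$, use $\psi(\lambda)(1-\lambda)^j$. The added factor has modulus at most 1 on the spectrum of $N$. The roots of $\psi$ are at least $1/(2\kappa)$, so the product has modulus at most $(3\kappa)^k\rho^j$ on the cluster.

For the third claim, let $\psi$ attain $\operatorname{cg}_k^*(M')$. Suppose it has $h$ roots below 1, and let $\psi_1$ be the product of $1-\lambda/\theta$ over its other roots $\theta$. The polynomial $\psi_1(\lambda)(1-\lambda)^h$ is bounded in modulus by 1 on $(0,1]$ and by $|\psi(\lambda)|$ on $[1,\infty)$. It is therefore bounded by 1 on the spectrum of $M'$.

Consequently, $\psi\psi_1\cdot(1-\lambda)^{h+1}\in\mathcal P_{2k+1}$ is bounded by $\kappa\operatorname{cg}^*_k(M')$ at the eigenvalues of $N$ outside the cluster. On the cluster, it is bounded by $(3\kappa\rho)^h\rho\le\rho$. Theorem 1 now gives all three claims. □

## 4. Quasi-Newton Methods Without Exact Arithmetic

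Section 4.1 treats the floating-point implementation, and Section 4.2 illustrates the enlarged problem. Sections 4.3 and 4.4 treat SR1 and nonquadratic objectives.

### 4.1. Standard Version

Assume the standard model of floating-point arithmetic, with unit roundoff $2^{-p}$ and no overflow or underflow. The data $A$, $b$ and $H_0$ are floating-point arrays, and only one triangle of $H$ is stored. Put $\chi=\max\{n,\kappa,\operatorname{cond}A\}$.

> **Algorithm 1 (Convex Broyden class).** Set $x=0$, $g=-b$, $H=H_0$. Repeat $K$ times, stopping early if $g=0$:
>
> 1. $d\leftarrow-Hg$, $\;w\leftarrow Ad$, $\;t\leftarrow-g^Td/d^Tw$.
> 2. $x\leftarrow x+td$, $\;g\leftarrow g+tw$.
> 3. Update $H$ by (1) with $(s,y)=(d,w)$, expanded into rank-one terms.

The algorithm uses $O(n^2)$ operations per iteration and performs no reorthogonalization.

**Theorem 4.** *There is an absolute constant $C$ such that, if $0<\varepsilon<1$ and $p\ge C\log(\chi/\varepsilon)$, then Algorithm 1 with*

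$$K=n+\Big\lfloor\frac{60\,n\log\kappa}{p}\Big\rfloor$$

*returns a point with $\|x-x^*\|_A\le\varepsilon\|x^*\|_A$.*

PROOF. We may take $C\ge60$, so that $K\le2n$. Define $M_k$ and $z_k$ from the computed $H_k$ and $g_k$. Suppose inductively that $M_k$ has spectrum in $[1/(2\kappa),2\kappa]$.

Relative error bounds are invariant under scaling, so assume $\|A\|=\|g_k\|=1$ for the analysis of one iteration. The new $g$ and $H$ result from a bounded number of scalar, vector, matrix-vector and rank-one operations. All operands have norm at most $\chi^{O(1)}$. The only divisors, $d^Tw$ and $w^THw$, are at least $\chi^{-O(1)}$. The standard error bounds for these operations (Higham 2002, Chapter 3) give $\delta_k\le\chi^{O(1)}2^{-p}$. Lemma 1 continues the induction.

For $C$ large, Lemma 2 produces a BFGS run with $\eta_0\le2^{-p/10}$. Let $j=K-n$. Since $j+1\ge60n\log\kappa/p$, Theorem 2 gives

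$$\|z_K\|/\|z_0\|\le\kappa^{3n}2^{-p(j+1)/10}\le2^{-p(j+1)/20}\le2^{-p/20}.$$

If the algorithm reaches $g=0$, the final $z$ satisfies this bound trivially.

It remains to compare $g_k$ with the true gradient. With $\|A\|=1$, one iteration changes $g-(Ax-b)$ by at most $\chi^{O(1)}2^{-p}(\|x_k\|+\|g_k\|)$. Since $\|z_k\|\le2\|z_0\|$, both $\|g_k\|$ and $\|x_k\|$ are at most $\chi^{O(1)}\|z_0\|$. Therefore

$$\|x-x^*\|_A\le\big(2^{-p/20}+\chi^{O(1)}2^{-p}\big)\|x^*\|_A\le\varepsilon\|x^*\|_A.\qquad\square$$

In particular, $O(\log(\chi/\varepsilon))$ bits suffice to finish within $1.01n$ iterations. To finish within exactly $n$ iterations, $O(n\log\kappa+\log(\chi/\varepsilon))$ bits suffice.

### 4.2. Numerical Example

Let

$$M_0=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad z_0=\begin{bmatrix}2\\1\end{bmatrix}.$$

An exact BFGS step gives $\operatorname{diag}(1,2)$ and $(0,1)^T$, and the second step terminates. Suppose that the first step instead returns

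$$M_1=\begin{bmatrix}1&-\delta\\-\delta&2\end{bmatrix},\qquad z_1=\begin{bmatrix}\delta\\1\end{bmatrix}$$

for a small $\delta>0$. An exact second step gives $M_2=I$ and $z_2=(\delta,0)^T$, so a third step is needed. With $K=2$ and $\beta_0=1-\delta^2/2$, the construction in Theorem 1 yields

$$N=\begin{bmatrix}2&-\beta_0&0&0\\-\beta_0&2&-\delta&0\\0&-\delta&1&0\\0&0&0&1\end{bmatrix}.$$

The perturbation has reintroduced a direction that the method had already explored. The first update assigned eigenvalue 1 to that direction, so it enters $N$ through the identity block.

### 4.3. Adjustment for the SR1 Update

The symmetric rank-one (SR1) method needs no line search, but its denominator may vanish. To prevent this, we use a scaling correction of the kind employed by Rodomanov and Nesterov (2021). Let $\vartheta=2^{-\lfloor p/4\rfloor}$. Starting as in Algorithm 1, *safeguarded SR1* computes $s=-Hg$ and $y=As$, adds them to $x$ and $g$, and sets

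$$H\leftarrow(1-\vartheta)\Big(H+\frac{(s-Hy)(s-Hy)^T}{(s-Hy)^Ty}\Big).$$

**Theorem 5.** *If $H_0\preceq\frac12A^{-1}$, then Theorem 4 holds for safeguarded SR1 with $K+1$ iterations.*

PROOF. Let $G_k=I-M_k$. An exact unscaled step maps $z_k$ to $G_kz_k$, and it maps $G_k$ to

$$G_k'=G_k-\frac{G_kq_kq_k^TG_k}{q_k^TG_kq_k},\qquad0\preceq G_k'\preceq G_k.$$

Suppose inductively that $G_k\succeq(\vartheta/2)I$ and $M_k\succeq I/(2\kappa)$. After the scaling used in Theorem 4, the divisor is at least $\vartheta\chi^{-O(1)}$. The normalized rounding errors are therefore at most $\chi^{O(1)}2^{-p}/\vartheta^2\le\vartheta/2$. Hence

$$G_{k+1}\succeq(\vartheta/2)I,\qquad\|G_{k+1}-G_k'\|\le2\vartheta,\qquad\|z_{k+1}-G_kz_k\|\le\vartheta\|z_k\|.$$

Also $M_{k+1}\succeq M_k-2\vartheta I$, so the induction continues for $2n+1$ steps.

We now construct square matrices $R_k$ with $R_k^TR_k=G_k$, beginning with $R_0=G_0^{1/2}$. Let $\hat P_k$ be the orthogonal projector onto $(R_kq_k)^\perp$. Then $(\hat P_kR_k)^T\hat P_kR_k=G_k'$, so $\hat P_kR_k=U(G_k')^{1/2}$ for an orthogonal $U$. Set $R_{k+1}=UG_{k+1}^{1/2}$. For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ (Bhatia 1997, Theorem X.1.1). Thus $\|R_{k+1}-\hat P_kR_k\|\le\sqrt{2\vartheta}$.

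Put $\hat M_k=I-R_kR_k^T$ and $\hat z_k=R_kz_k$. Then $\hat M_k\hat z_k=c_kR_kq_k$, so an exact BFGS step from this pair gives

$$\hat M_k^+=I-(\hat P_kR_k)(\hat P_kR_k)^T,\qquad\hat z_k^+=\hat P_kR_kz_k=\hat P_kR_kG_kz_k.$$

We have $\|R_k\|\le1$, $\|G_kz_k\|\le\|\hat z_k\|$ and $\|z_k\|\le\sqrt{2/\vartheta}\,\|\hat z_k\|$. It follows that $(\hat M_k,\hat z_k)$ is a BFGS run with errors $3\sqrt\vartheta$, and that $\|z_{k+1}\|\le2\|\hat z_k\|$.

This run has $\hat M_0=M_0$, $\|\hat z_0\|\le\|z_0\|$ and $\eta_0\le2^{-p/10}$. The rest of the proof of Theorem 4 applies to it. □

### 4.4. Nonquadratic Objectives

In this subsection the arithmetic is exact, and the perturbations come from the objective. Let $f$ be convex and twice continuously differentiable, with minimizer $x^*$ and $\nabla^2f(x^*)\succ0$. The methods are affine invariant, so choose coordinates in which $x^*=0$ and $\nabla^2f(0)=I$. Assume that $\|\nabla^2f(x)-I\|\le\Lambda\|x\|$ for all $x$, where $\Lambda>0$. Put $M_k=H_k$ and $z_k=g_k$. We disregard the case of finite termination.

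**Theorem 6.** *There is an absolute constant $C_1$ with the following property. If $\kappa^{2C_1}\Lambda\|x_0\|\le1$, then every convex Broyden class method with exact line searches satisfies*

$$\|g_k\|\le3e^{-k/\sqrt\kappa}\|g_0\|\qquad(k\ge0), \tag{7}$$

$$\|g_K\|\le(2\kappa^2)^n\|g_0\|\prod_{i=0}^{K-n}\big(\kappa^{C_1}\Lambda\|g_i\|\big)\qquad(K\ge n). \tag{8}$$

*Its R-order is at least $\theta_n$, in the sense that $\|x_k-x^*\|\le\exp(-c\,\theta_n^k)$ for some $c>0$ and all large $k$. If $f$ is strongly convex, this last conclusion holds for every $x_0$ and every $H_0\succ0$.*

PROOF. When $\Lambda\|x_k\|$ is small, Taylor's theorem and convexity place the level set of $x_k$ inside the ball of radius $2\|x_k\|$. In particular, $\Lambda\|x_k\|$ remains small for all $k$. Also, $\|g_k\|$ is within a factor 2 of $\|x_k\|$.

We have $y_k=A_ks_k$, where the averaged Hessian satisfies $\|A_k-I\|=O(\Lambda\|g_k\|)$. The line search gives $q_k^Tg_{k+1}=0$, and $P_ks_k=0$. Hence

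$$g_{k+1}=P_kg_k+P_k(A_k-I)s_k=P_kg_k+O(\Lambda\|g_k\|^2).$$

While $H_k$ has spectrum in $[1/(2\kappa),2\kappa]$, replacing $y_k$ by $s_k$ in (1) changes the result by at most $\kappa^{O(1)}\Lambda\|g_k\|$. The iterates thus form a run with errors $\delta_k\le\kappa^{O(1)}\Lambda\|g_k\|$.

Lemma 1 gives $\|P_kg_k\|\le(1-1/(8\kappa^2))\|g_k\|$. For $C_1$ large, induction shows that the spectral bounds persist and that $\|g_{k+1}\|\le(1-1/(16\kappa^2))\|g_k\|$. Summing the geometric series and applying Lemma 2 gives, for every $K$, a BFGS run with

$$\eta_i\le\kappa^{C_1}\Lambda\|g_i\|\le1/(5\sqrt\kappa).$$

Theorem 2 proves (8). The matrix $N$ of Theorem 1 has condition number at most $3\kappa/2$. Therefore

$$\|g_k\|\le\frac{2(1+\eta_0)^{k+1}}{1-\eta_0}\exp\Big(\frac{-2k}{\sqrt{3\kappa/2}}\Big)\|g_0\|,$$

which implies (7).

Next, put $a_i=-\ln(\kappa^{C_1}\Lambda\|g_i\|)$ and $S_m=a_0-n\ln(2\kappa^2)+\sum_{i=0}^ma_i$. Inequality (8) states that $a_K\ge S_{K-n}$. Hence

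$$S_K\ge S_{K-1}+S_{K-n}.$$

Since $S_m\to\infty$, induction gives $S_m\ge c\,\theta_n^m$ for large $m$. This proves the order bound.

Finally, let $f$ be strongly convex. From any starting data, DFP with exact line searches converges R-linearly (Powell 1971), and the other members generate the same points (Dixon 1972). Thus $\sum_k\|A_k-I\|<\infty$. By the first paragraph of the proof of Lemma 1, an update does not enlarge an interval containing 1 and the spectrum of $A_k^{1/2}HA_k^{1/2}$. Consequently, $\max\{1,\|H_k\|,\|H_k^{-1}\|\}$ grows by a factor $1+O(\|A_k-I\|)$ per step for large $k$, and it remains bounded. The local result applies from a sufficiently late iteration. □

## 5. Worst-Case Instances

This section shows that the delay and the R-order obtained above cannot be improved. It then shows that no comparable guarantee holds with a fixed amount of vector storage.

### 5.1. The Delay

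**Theorem 7.** *Let $\kappa\ge256n^4$ and $0<\delta\le1/\kappa$, and put*

$$j=\Big\lfloor\frac{n\log\kappa}{16\log(1/\delta)}\Big\rfloor.$$

*There is a BFGS run in $\mathbb R^n$, with all errors at most $\delta$, such that $\|z_k\|\ge\|z_0\|/(3\sqrt n)$ for every $k<n+j$.*

PROOF. Let $t=\kappa^{-1/2}$, and let $\ell$ be the least integer with $4\kappa t^\ell\le\delta$. Put $L=2\ell+4$ and $n'=n+j\le2n$. Then $L\le16\log(1/\delta)/\log\kappa$, so $jL\le n$.

Let $S$ be tridiagonal of order $n'$, with diagonal $(2,\dots,2,1)$ and off-diagonal entries $-1$. Let $D$ be diagonal. Its entries are $2+2t$ at the sites $h_i=(i-1)L+\ell+3$, $1\le i\le j$, and $\mu=2+t+1/t$ elsewhere. Put $T=D^{-1/2}SD^{-1/2}$. Since $\|S\|\le4$ and $\operatorname{tr}S^{-1}\le n'^2$, the spectrum of $T$ lies in $[1/(n'^2\mu),2]\subseteq[2/\kappa,2]$.

Let $u^{(i)}$ have entries $(-t)^{|h-h_i|}$ at the sites with $|h-h_i|\le\ell$, and zeros elsewhere. Direct substitution shows that $(S-D)u^{(i)}$ has four nonzero entries, each of modulus at most $t^\ell$. The unit vectors $w_i\propto D^{1/2}u^{(i)}$ therefore satisfy $\|(T-I)w_i\|\le t^\ell$. They have disjoint supports, as do the vectors $(T-I)w_i$.

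For $k<n'$, let $Q_k$ project onto the coordinates beyond $k$. Define

$$T_k=I+Q_k(T-I)Q_k,\qquad\zeta_k=Q_kD^{1/2}\mathbf 1.$$

The vector $T_k\zeta_k$ is a positive multiple of the coordinate vector $e_{k+1}$. Hence $(T_k,\zeta_k)$ is an exact BFGS run in $\mathbb R^{n'}$. It satisfies $\|\zeta_k\|\ge\sqrt\mu\ge\|\zeta_0\|/\sqrt{2n}$.

Let $V_k$ be the part of the range of $Q_k$ orthogonal to all $w_i$ supported beyond coordinate $k+1$. Let $\Pi_k$ be its orthogonal projector, and set

$$M_k'=I+\Pi_k(T-I)\Pi_k,\qquad z_k'=(M_k')^{-1}T_k\zeta_k\in V_k.$$

The spectrum of $M_k'$ lies in $[2/\kappa,2]$. Moreover, $\|M_k'-T_k\|\le2t^\ell$ and $\|z_k'-\zeta_k\|\le(\delta/4)\|\zeta_k\|$. The search direction is still $e_{k+1}$, so $(M_k',z_k')$ is a BFGS run with errors $\delta$. It satisfies the claimed lower bound.

It remains to fit this run into $\mathbb R^n$. The support of $w_i$ begins at a site at least $i+2$, so at most $k$ supports begin at or before site $k+2$. Hence

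$$\dim(V_k+V_{k+1})\le(n'-k)-(j-k)=n.$$

Choose an isometry $\iota_0:V_0\to\mathbb R^n$. Given $\iota_k$, extend it isometrically to $V_k+V_{k+1}$, and restrict the extension to obtain $\iota_{k+1}$. The step from $k$ to $k+1$ involves only $V_k+V_{k+1}$. Thus $M_k=I+\iota_k(M_k'-I)\iota_k^T$ and $z_k=\iota_kz_k'$ form the required run. □

### 5.2. The Order of Convergence

The next proof prescribes the iterates first and then fits an objective to them, a device also used by Powell (1984) and Yuan (1984).

**Theorem 8.** *For every $n\ge2$, there are a strongly convex $f$ on $\mathbb R^n$ with Lipschitz Hessian, a point $x_0$, and a matrix $H_0\succ0$ with the following property. BFGS with exact line searches satisfies $\|x_k-x^*\|\ge\exp(-C\theta_n^k)$ for some $C$ and all $k$.*

PROOF. Let $\vartheta>0$ be small. In this proof, implied constants depend only on $n$, and $o(\cdot)$ refers to $\vartheta\to0$, uniformly in $k$.

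Let $q_{-n},\dots,q_{-1}$ be orthonormal, and put $q_0=q_{-n}$. Set $\varepsilon_i=\vartheta^{n+1+i}$ for $-n\le i\le0$. Writing $E_k=H_k-I$, take

$$E_0=\sum_{-n<i<0}\varepsilon_i\big(q_iq_{i-1}^T+q_{i-1}q_i^T\big).$$

Let $g_0$ be the positive multiple of $H_0^{-1}q_0$ with norm $\varepsilon_0$. For $k\ge0$, define $q_k$, $P_k$ and $\tau_k$ from $(H_k,g_k)$, and put

$$\varepsilon_k=\|g_k\|,\qquad s_k=-\tau_kq_k,\qquad g_{k+1}=P_k(g_k+\varepsilon_k^2q_{k-1}).$$

With $v=(\varepsilon_k^2/\tau_k)P_kq_{k-1}$, we have $y_k=-\tau_k(q_k-v)$. The BFGS update therefore gives

$$E_{k+1}=P_kE_kP_k+q_kv^TH_kP_k+P_kH_kvq_k^T+(v^TH_kv)q_kq_k^T. \tag{9}$$

We prove by induction on $k$ that $\varepsilon_{i+1}\le\vartheta\varepsilon_i$ for $-n\le i<k$, and that:

- **(A)** $|q_i^Tq_l|\le\varepsilon_i/\varepsilon_{l-n}$ for $0\le l\le k$ and $l-n<i<l$.
- **(B)** $\|E_kq_i-\varepsilon_iq_{i-1}\|\le(k-i)\sqrt\vartheta\,\varepsilon_i$ for $k-n<i<k$, and $\|E_kq_{k-n}\|\le n\sqrt\vartheta\,\varepsilon_{k-n}$.

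These statements hold for $k=0$. Assume them for $k$, and let $m=k-n+1$. By (A), any $n$ consecutive directions up to $q_k$ are orthonormal to within $O(\vartheta)$. Hence $q_k=\pm q_{m-1}+O(\vartheta)$. By (B), $\|E_k\|=o(\varepsilon_{k-n})$, so $g_k=\varepsilon_k(q_k+O(\vartheta))$.

The vectors $P_kq_i$, $m\le i<k$, form a nearly orthonormal basis of $q_k^\perp$. By (A) and (B), they satisfy $E_kP_kq_i=\varepsilon_i(q_{i-1}+o(1))$. In particular, $\|P_kE_kq_k\|=O(\varepsilon_m)$. Since $P_kg_k=-P_kE_kg_k$,

$$q_i^Tg_{k+1}=-\varepsilon_k\varepsilon_i\big(q_{i-1}^Tq_k+o(1)\big)\qquad(m\le i<k).$$

The parenthesis is $\pm1+o(1)$ for $i=m$, and it is $o(1)$ otherwise. As $g_{k+1}\perp q_k$, we obtain

$$\varepsilon_{k+1}=(1+o(1))\,\varepsilon_k\varepsilon_m,\qquad|q_i^Tg_{k+1}|=o(\varepsilon_k\varepsilon_i)\quad(m<i\le k). \tag{10}$$

Since $\varepsilon_m\le\vartheta^2$, this gives $\varepsilon_{k+1}\le\vartheta\varepsilon_k$. Equation (9) yields

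$$E_{k+1}q_k=\varepsilon_k\big(q_{k-1}+O(\vartheta)\big),\qquad E_{k+1}q_i=P_kE_kq_i+O(\vartheta\varepsilon_i)\quad(m\le i<k).$$

Here $P_kq_{i-1}=q_{i-1}+O(\vartheta)$ for $i>m$, while $P_kq_{m-1}=O(\vartheta)$. This proves (B) for $k+1$. Finally, $q_{k+1}$ is parallel to $g_{k+1}+E_{k+1}g_{k+1}$. By (10),

$$|q_i^Tq_{k+1}|=o(\varepsilon_i/\varepsilon_m)+O(\varepsilon_i)\le\varepsilon_i/\varepsilon_m\qquad(m<i\le k).$$

This proves (A) and completes the induction.

Now set $x_k=-\sum_{i\ge k}s_i$. Since $g_k=-\sum_{i\ge k}y_i$, we have $\|g_k-x_k\|\le2\varepsilon_k^2$. Let $\omega$ be a smooth function that equals 1 near the origin and is supported in the ball of radius $1/4$. Define

$$f(x)=\tfrac12\|x\|^2+\sum_{k\ge0}\omega\Big(\frac{x-x_k}{\varepsilon_k}\Big)(g_k-x_k)^T(x-x_k).$$

The summands have disjoint supports. The $k$th summand has second derivatives $O(\varepsilon_k)$ and third derivatives $O(1)$. Thus $f$ is strongly convex with Lipschitz Hessian, $x^*=0$, and $\nabla f(x_k)=g_k$. The line searches are exact because $g_{k+1}^Ts_k=0$.

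By (10), the numbers $a_k=-\ln(\varepsilon_k/2)$ satisfy $a_{k+1}\le a_k+a_{k-n+1}$. Hence $a_k\le C\theta_n^k$. Since $\|x_k\|\ge\varepsilon_k/2$, the result follows. □

By Dixon's theorem, the same instance applies to the whole convex Broyden class.

### 5.3. Limited-Memory Methods

An *$\ell$-vector method* for $Ax=b$ has $\ell$ vector registers, which initially hold $b$ and zeros. It may overwrite a register with a linear combination of registers, or with the product of $A$ and a register. It may compute inner products of registers and perform arbitrary scalar computations. Its output is a register.

All these operations are exact, except that a product $Av$ may have an error of norm $2^{-p}\|v\|$. The model includes CG and limited-memory BFGS with a scalar initial matrix. The set of eigenvalues below follows the multiscale idea of Musco et al. (2018), who used it to limit the bounds obtainable from Greenbaum's theorem.

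**Theorem 9.** *Let $m\ge3$, $p\ge8m+4$ and $n=(\ell+2)p(m+1)$. There are a symmetric $A\in\mathbb R^{n\times n}$ with spectrum in $[2^{-8m-1},1]$ and a unit vector $b$ with the following property. For every $\ell$-vector method that uses fewer than $2^{m-3}$ products, some admissible errors cause its output to satisfy $\|b-Ax\|>1/4$.*

PROOF. Let $T_p$ be the Chebyshev polynomial of degree $p$. For $0\le i\le m$, put

$$r_i=256^{-i},\qquad W_i(\lambda)=2^pT_p(4\lambda/r_i-3),\qquad\Sigma_i=W_i^{-1}([-1,1]).$$

Then $\Sigma_i\subset[r_i/2,r_i]$. The identity $T_p(\cos t)=\cos pt$ shows that each point of $\Sigma_i$ lies within $2^{-p}$ of one of the $p$ roots of $W_i$.

Define $h_i=p^{-1}\ln\big|W_i+\sqrt{W_i^2-1}\big|$, choosing the branch that makes $h_i\ge0$. This function is continuous on $\mathbb C$, vanishes on $\Sigma_i$, and is harmonic elsewhere. At infinity, $h_i-\ln|\lambda|$ is bounded. The quantity inside the logarithm lies between $|W_i|$ and $2|W_i|+1$. Factoring $T_p$ over its roots therefore gives

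$$h_i\le\ln33\ \text{ on }|\lambda|\le r_i,\qquad h_i\ge\ln2040>2\ln33\ \text{ on }|\lambda|=256r_i.$$

Let $\psi$ have degree at most $k=2^{m-3}$ and satisfy $|\psi|\le1$ on $\Sigma=\bigcup_i\Sigma_i$. Put $\mu_i=\max_{|\lambda|\le r_i}\max\{0,\ln|\psi(\lambda)|\}$. The maximum principle gives $\ln|\psi|\le kh_0$, so $\mu_0\le k\ln33$. It also gives $\ln|\psi|\le\mu_{i-1}h_i/(2\ln33)$ on $|\lambda|\le r_{i-1}$, so $\mu_i\le\mu_{i-1}/2$. Hence $|\psi(0)|\le33^{1/8}<2$.

By Section 2.3, there are a diagonal $\hat A$ with spectrum in $\Sigma$ and a unit vector $\hat b$ such that

$$\|\psi(\hat A)\hat b\|\ge1/2\qquad(\psi\in\mathcal P_k). \tag{11}$$

Round each eigenvalue of $\hat A$ to one of the $p(m+1)$ roots $\lambda_j$, obtaining $\bar A$ with $\|\hat A-\bar A\|\le2^{-p}$. Let $A=\bigoplus_j\lambda_jI_{\ell+2}$.

Run the given method exactly on $(\hat A,\hat b)$. In each eigenspace of $\bar A$, the components of $\hat b$ and of the registers span at most $\ell+1$ dimensions. Maintain an isometry from this span into the corresponding block $\mathbb R^{\ell+2}$. Let $\iota$ be the direct sum of these isometries, and put $b=\iota\hat b$.

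When the method requests a product, extend $\iota$ to the components of $\hat Av$ and return $\iota\hat Av$. Since $A\iota v=\iota\bar Av$, the error is at most $2^{-p}\|v\|$. Then restrict $\iota$ to the updated spans. All inner products are preserved, so this is an admissible execution on $(A,b)$.

Its output is $x=\iota\hat x$, where $\hat b-\hat A\hat x=\psi(\hat A)\hat b$ for some $\psi\in\mathcal P_k$. If $\|b-Ax\|\le1/4$, then $\|\hat x\|\le\frac54\,2^{8m+1}$. It would follow that

$$\|\hat b-\hat A\hat x\|\le\tfrac14+2^{-p}\|\hat x\|<\tfrac12,$$

which contradicts (11). □

Fix $\ell$, and let $p$ be a sufficiently large constant multiple of $m$. Then $n=\Theta(m^2)$, and every $\ell$-vector method can be forced to use $2^{\Omega(\sqrt n)}$ products. The proof of Theorem 4 tolerates the same product errors. BFGS with $H_0=I$ therefore reduces the residual below $1/4$ on these instances within $1.01n$ iterations.

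## 6. Conclusion and Future Work

This work shows that quasi-Newton methods retain nearly all of their finite termination property at logarithmic precision. The update assigns eigenvalue 1 to each explored direction, so perturbations create only one additional cluster of eigenvalues. The same mechanism determines the worst-case R-order on nonquadratic objectives.

The results have three main limitations. Except for safeguarded SR1, the methods use exact line searches, computed in floating point in Theorem 4. Theorems 7 and 9 concern worst-case perturbations, and they do not assert that a particular rounding mode produces those perturbations. The constants in the precision bounds have not been optimized or tested computationally.

Equality-constrained problems with two-sided rank-one updates, as considered by Stange et al. (2007) and Escobedo (2022), are not covered. Neither is Broyden's nonsymmetric method. Whether these admit a similar backward error theory remains open.

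## References

Bhatia R (1997) *Matrix Analysis* (Springer).

Björck Å, Paige CC (1992) Loss and recapture of orthogonality in the modified Gram–Schmidt algorithm. *SIAM J. Matrix Anal. Appl.* 13:176–190.

Burmeister W (1973) Die Konvergenzordnung des Fletcher-Powell-Algorithmus. *Z. Angew. Math. Mech.* 53:693–699.

Dennis JE, Walker HF (1984) Inaccuracy in quasi-Newton methods: Local improvement theorems. *Math. Programming Stud.* 22:70–85.

Dixon LCW (1972) Quasi-Newton algorithms generate identical points. *Math. Programming* 2:383–387.

Ek D, Forsgren A (2018) Exact linesearch limited-memory quasi-Newton methods for minimizing a quadratic function. arXiv:1809.10590.

Escobedo AR (2022) Exact matrix factorization updates for nonlinear programming. arXiv:2202.00520.

Greenbaum A (1979) Comparison of splittings used with the conjugate gradient algorithm. *Numer. Math.* 33:181–194.

Greenbaum A (1989) Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. *Linear Algebra Appl.* 113:7–63.

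Higham NJ (2002) *Accuracy and Stability of Numerical Algorithms*, 2nd ed. (SIAM).

Jin Q, Jiang R, Mokhtari A (2024) Non-asymptotic global convergence rates of BFGS with exact line search. arXiv:2404.01267.

Musco C, Musco C, Sidford A (2018) Stability of the Lanczos method for matrix function approximation. *Proc. ACM-SIAM Symposium on Discrete Algorithms*, 1605–1624.

Nazareth L (1979) A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. *SIAM J. Numer. Anal.* 16:794–800.

Paige CC (2010) An augmented stability result for the Lanczos Hermitian matrix tridiagonalization process. *SIAM J. Matrix Anal. Appl.* 31:2347–2359.

Powell MJD (1971) On the convergence of the variable metric algorithm. *J. Inst. Math. Appl.* 7:21–36.

Powell MJD (1984) On the rate of convergence of variable metric algorithms for unconstrained optimization. *Proc. International Congress of Mathematicians (Warsaw, 1983)*, 1525–1539.

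Ritter K (1980) On the rate of superlinear convergence of a class of variable metric methods. *Numer. Math.* 35:293–313.

Rodomanov A, Nesterov Y (2021) Greedy quasi-Newton methods with explicit superlinear convergence. *SIAM J. Optim.* 31:785–811.

Schuller G (1974) On the order of convergence of certain quasi-Newton methods. *Numer. Math.* 23:181–192.

Stange P, Griewank A, Bollhöfer M (2007) On the efficient update of rectangular LU-factorizations subject to low rank modifications. *Electron. Trans. Numer. Anal.* 26:161–177.

Xie Y, Byrd RH, Nocedal J (2020) Analysis of the BFGS method with errors. *SIAM J. Optim.* 30:182–209.

Yuan Y (1984) On the least Q-order of convergence of variable metric algorithms. *IMA J. Numer. Anal.* 4:233–239.
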